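# Learning Not to Forget with Target Feedback and Local Plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with fixed feedback and local plasticity have been observed to rival gradient descent at continual learning. Their known universality does not explain this, since it relies on storing the entire dataset. We compare them with arbitrary learners at nearly equal memory. Fix any bounded loss, and suppose that some deterministic algorithm can carry $S$ bits from one task to a second and finish within $\varepsilon$ of joint training. We prove that a feedforward network with $\tilde O(S)$ synapses following Oja's rule, plus a buffer for one example, finishes within $\tilde O(S^2\varepsilon)$ of joint training on every sequence of examples, however many tasks it contains. For classification, the factor $\tilde O(S^2)$ improves to a logarithm of the lifetime. The only feedback is the raw target, and the non-plastic circuitry is unrestricted. We also determine the power of a single additive Hebbian layer. Up to polynomial factors it always attains error $\varepsilon^{1/3}$, and this exponent is optimal.

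## 1 Introduction

Lindsey and Litwin-Kumar [1] introduced learning by feedback and local plasticity (FLP). Fixed pathways deliver the target to hidden neurons, each synapse follows a Hebbian rule, and the initial network is meta-learned. In their experiments FLP matched a gradient-based meta-learner [2] and surpassed it when tasks arrived one after another. It also benefited from having more than one plastic layer. These findings raise a general question: does a continual learner lose anything by being restricted to local plasticity?

The universality theorem in [1] leaves this open. Its construction records a histogram of the data, using a number of plastic synapses exponential in the input dimension. A learner with that much memory has no need to forget. The informative comparison is with the best algorithm that has a given amount of memory.

Local plasticity appears to be at a severe disadvantage in this comparison. A general algorithm can inspect everything it has stored before deciding what to overwrite. When feedback clamps hidden activities to a function of the target, as in the classification experiments of [1], a synapse learns nothing about the layers above it, or even about whether the prediction was correct.

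We show that this restriction costs only logarithmic factors in memory, together with a controlled loss of accuracy. The result holds for every bounded loss and every hypothesis class, including deep networks. It does not assume that the competing algorithm is insensitive to the order of its data.

## 2 Related Work

Finn and Levine [3] proved a universality theorem for gradient-based meta-learning, which [1] adapted to local rules. Abbe and Sandon [4] showed that stochastic gradient descent can emulate any efficient learner. These results do not preserve memory. Baldi and Sadowski [5] argued that deep local learning requires a channel carrying target information, and Frenkel et al. [6] trained networks with projections of the target alone. Our networks use feedback of this kind.

A separate literature studies the memory needed for continual learning. Chen et al. [7] proved that it can grow linearly with the number of tasks when each task must be solved individually. Knoblauch and Diethe [8] give lower bounds for exact retention. Xu [9] gives nearly tight bounds for several regression problems, using a Jensen gap whose two-point case is our quantity $J$. Exact order invariance has also been connected with exponential families [10]. Our question is complementary: whatever memory a problem requires, can local plasticity achieve it?

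The closest results concern data streams. Feldman et al. [11] showed that a streaming algorithm computing a symmetric function *exactly* can be replaced by a tree of merges. They also showed that this fails in general when several answers are acceptable, as they are in approximate loss minimization. The merge-and-reduce method [12–14] handles approximation when a summary preserves the loss of *every* hypothesis, which a learner need not do. Reductions from streaming algorithms to additive sketches [15, 16] require the algorithm to support deletions. Additive sketches for particular learning problems are surveyed in [17].

We use the merge tree of Bentley and Saxe [12], Beck's pigeonhole method for partial colorings [18], dissociated sets [19], and the sign-pattern counting of [20, 21]. Hierarchies of synaptic timescales were proposed as models of memory consolidation in [22, 23].

## 3 Contributions

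First, we convert an arbitrary two-task learner into an FLP network that handles any sequence of tasks with nearly the same memory. The main step is a bound on the combined effect of many approximate merges that grows only polylogarithmically with their number. Second, we show that every such learner has a purely additive Hebbian counterpart, whose error is the cube root of the original up to polynomial factors. Third, we prove that the cube root is unavoidable. This gives an exponential separation between additive plasticity and a hierarchy of Oja layers.

## 4 Method

### 4.1 Networks

We use the model of [1]. A feedforward ReLU network processes an input $x$ and then receives a target $y$. In each plastic layer, feedback sets the activities to $\mathrm{ReLU}(By-c)$ for fixed $B$ and $c$. This is the case $\beta=1$ of that model. Each weight then follows Oja's rule,
$$w\leftarrow w+\alpha\,(ab-b^2w),$$
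where $a$ is the presynaptic activity in the forward pass and $b$ is the postsynaptic activity after feedback. Each synapse has its own coefficient $\alpha$, and is *plastic* if $\alpha\neq0$.

We count plastic synapses and their precision, since these hold everything acquired during a lifetime. As in [1, 3], the size of the fixed circuitry is unrestricted.

### 4.2 Problems and forgetting

A *problem* consists of a set $Z\subseteq\{0,1\}^d$ of examples $z=(x,y)$, a set $\mathcal F$ of hypotheses, and a loss $\ell:\mathcal F\times Z\to[0,1]$. We assume that the set of loss vectors $\ell(f,\cdot)$ is closed, so that minima exist. Let $\mathcal P$ be the set of distributions on $Z$, and put
$$\ell_f(\mu)=\sum_z\mu(z)\ell(f,z),\qquad L(\mu)=\min_f\ell_f(\mu),\qquad \Delta_f(\mu)=\ell_f(\mu)-L(\mu).$$
If a learner outputs $f$ after a sequence with empirical distribution $\mu$, its *forgetting* is $\Delta_f(\mu)$. This is its excess loss over ideal joint training on all the data.

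An output may be a distribution over finitely many hypotheses, which is charged its expected loss. When hypotheses are predictors, the network's readout evaluates this mixture on the test input.

### 4.3 The benchmark

Throughout, $S\ge1$ and $0<\varepsilon\le1/2$, and logarithms have base two.

**Definition.** An *$(S,\varepsilon)$-learner* is a pair of maps $\mathrm{enc}$ and $\mathrm{dec}$, with $\mathrm{enc}$ taking values in $\{0,1\}^S$, that has the following property. For all nonnegative measures $\tau_1,\tau_2$ with $\tau_1+\tau_2\in\mathcal P$, the hypothesis $f=\mathrm{dec}(\mathrm{enc}(\tau_1),\tau_2)$ satisfies $\Delta_f(\tau_1+\tau_2)\le\varepsilon$.

The two measures are two tasks, weighted by their shares of the lifetime. The benchmark has unlimited computation and full access to each task while it lasts. Its memory is restricted only at the switch.

Any deterministic online algorithm with $S$ bits of state and worst-case forgetting $\varepsilon$ over a sufficiently long lifetime gives such a learner, up to the error of rounding the two tasks to sequences. It may use backpropagation, regularization or replay. A randomized encoder also qualifies if, for each first task, some outcome of its private coins works for all second tasks.

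### 4.4 The construction

Let $I=\lceil\log(1/\varepsilon)\rceil$. The *signature* of a distribution records what the benchmark would store about it at each of several weights:
$$\mathrm{sig}(\mu)=\big(\mathrm{enc}(\mu),\,\mathrm{enc}(\mu/2),\,\dots,\,\mathrm{enc}(\mu/2^I)\big).$$
It has $s=S(I+1)$ bits.

Place the $T=2^H$ examples of a lifetime at the leaves of a complete binary tree. For each height $j$ and each signature attained by an empirical distribution of $2^j$ examples, fix one such distribution as its *representative*. Label a leaf $z$ by $\mathrm{sig}(\delta_z)$. Label each internal node by the signature of the average of its children's representatives.

The network has one layer of $s$ synapses for each height $j<H$, with a half-life of $2^j$ steps. This layer holds the label of a left child until its sibling is complete. The readout depends on the training data only through the root label. Appendix B gives the weights and plasticity coefficients.

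## 5 Results

### 5.1 FLP networks match the memory of any continual learner

**Theorem 1.** Suppose that a problem has an $(S,\varepsilon)$-learner, and let $T=2^H\ge2$.

(a) There is an FLP network with $H+1$ plastic layers and $O(S\log(1/\varepsilon)\log T+d)$ plastic synapses whose forgetting, on every sequence of $T$ examples, is
$$O\big(S^2\varepsilon\log^{14}(ST/\varepsilon)\big).$$

(b) Suppose that the problem is classification under the 0–1 loss, with all $C$ labels allowed at each input. Then $SH+d+1$ plastic synapses suffice for forgetting at most $4C(H+1)\varepsilon$.

In both cases the plastic weights lie in $[0,2]$, and the guarantee survives perturbing each of them by up to $1/(16T^2)$ after every update.

**Proof.** See Appendices A.1–A.4 and B.

Thus $O(\log T)$ bits per synapse are enough. We have not optimized the logarithmic factors in (a). That part is strongest for lifelong learning, where memory is small compared with $1/\varepsilon$. If some algorithm reaches error $\varepsilon$ with $\mathrm{polylog}(1/\varepsilon)$ bits, then FLP matches both its memory and its error up to polylogarithmic factors.

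When $S^2\varepsilon$ is large, standard subsampling takes over. With a different signature, the same network has forgetting $2\varepsilon$ using $O(Sd\,\varepsilon^{-2}\log^3T)$ synapses (Appendix A.4). Combining the two bounds, for each fixed $c>0$ and every problem, FLP attains forgetting $O(\varepsilon^{1-c})$ with $\mathrm{poly}(S,d,\log(T/\varepsilon))$ plastic synapses.

### 5.2 One Hebbian layer attains the cube root

The construction in [1] works to first order in $\alpha$, where weight updates simply add. Accordingly, define a *Hebbian memory of size $m$* to be a feature map $\psi:Z\to\mathbb R^m$ together with an arbitrary readout of the mean $\psi(\mu)=\sum_z\mu(z)\psi(z)$. A layer following Hebb's rule $w\leftarrow w+\alpha ab$ maintains such a memory when $b=1$ and its presynaptic activities encode $\psi(z)$.

**Theorem 2.** If a problem has an $(S,\varepsilon)$-learner, then it has a Hebbian memory of size at most $S(I+1)$, with features in $\{-1,0,1\}$, whose forgetting on every distribution is
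$$O\big((Sd)^{4/3}\varepsilon^{1/3}\log^3(S/\varepsilon)\big).$$

**Proof.** See Appendix A.5.

This memory is exactly invariant to order, and its features do not depend on the lifetime. In particular, whenever a family of problems can be learned to every error $\varepsilon$ with $\mathrm{poly}(d,\log(1/\varepsilon))$ bits, it can be learned with $\mathrm{poly}(d,\log(1/\varepsilon))$ Hebbian sums.

### 5.3 The cube root cannot be improved

**Theorem 3.** There are constants $c_0,C_0>0$ such that, for all $m\ge1$ and $\varepsilon\le1/2$, some problem with $|Z|=O(m^3)$ has both of the following properties.

(a) It has an $(S,\varepsilon)$-learner with $S=O(\log(m/\varepsilon))$.

(b) Every Hebbian memory of size $m$ has forgetting at least $c_0\varepsilon^{1/3}/m^4$ on some distribution. At any fixed lifetime $T\ge C_0m^6\varepsilon^{-1/3}$, the same bound holds for every Hebbian memory whose sums take at most $2^m$ values.

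**Proof.** See Appendix A.6.

For example, take $m\approx\varepsilon^{-1/100}$ and $T\approx1/\varepsilon$, with $\varepsilon$ small. An additive memory needs $\varepsilon^{-\Omega(1)}$ bits to reach forgetting $\varepsilon^{0.4}$. The network of Theorem 1 reaches $\varepsilon\,\mathrm{polylog}(1/\varepsilon)$ with $O(\log^4(1/\varepsilon))$ bits.

## 6 Analysis

### 6.1 Errors from many merges do not add up

Each node of the tree replaces some data by other data with the same signature. The benchmark guarantees that one replacement costs $O(\varepsilon)$. It gives no better guarantee for a small block than for a large one, so even adding the errors would give a useless bound of order $T\varepsilon$.

The proof applies the benchmark a second time, to *groups* of blocks. Two different collections of groups must have equal signatures, both before and after replacement. Exchanging these collections removes a constant fraction of the blocks and increases the weights of others. After logarithmically many exchanges, only $O(s)$ blocks remain, and only their replacements have to be paid for. These exchanges occur only in the analysis.

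Excess loss has no triangle inequality: a shared good hypothesis for $\mu,\mu'$ and another for $\mu',\mu''$ need not give one for $\mu,\mu''$. Concavity of $L$ supplies a substitute, provided that replacements are harmless at every weight. This is why signatures contain several scales.

### 6.2 Additive plasticity discards context

Data already seen can rule out hypotheses and so make certain distinctions irrelevant. A merge can exploit this, because it sees summaries of two whole blocks. An additive memory cannot. If it fails to distinguish two datasets, it still fails after their common part is removed.

Theorem 2 compensates by mixing in the missing context with weight $\lambda$. This perturbs the problem by $O(\lambda)$ and leaves an error of order $\varepsilon/\lambda^2$. Balancing the two terms gives the cube root.

## 7 Discussion

These results give a precise form to the suggestion in [1] that local plasticity can compete with backpropagation at continual learning. They also show that several non-additive plastic layers can be exponentially more economical than one additive layer, even when no error signal reaches any of them.

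### 7.1 Limitations and extensions

The theorems establish existence. The fixed circuits may be exponentially large, and we do not show that meta-learning finds them. Forgetting is averaged over all past examples, so a rare task receives proportionally little protection. We do not know whether the factor $S^2$ in Theorem 1(a) can be removed, or whether the results extend to randomized benchmarks that are correct only with high probability on each pair of tasks.

### 7.2 Biological realism

The construction needs no weight transport, derivatives or prediction errors. It moves information from fast synapses to progressively slower ones, as consolidation models do [22, 23]. Its precise wiring and binary schedule are not realistic. The conclusion for biology is therefore limited: memory capacity alone gives little reason for a continual learner to propagate errors backward.

## 8 Broader Impact

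This work is theoretical. It may help identify which resources matter in devices that learn through local updates, but it does not provide a practical training method.

## Appendix A: Proofs

### A.1 Distributions that share a good hypothesis

The function $L$ is concave. Each $\Delta_f$ is a maximum of linear functions with coefficients in $[-1,1]$. It is therefore convex and 1-Lipschitz in $\ell_1$, and it takes values in $[0,1]$ on $\mathcal P$. Define
$$J(\mu,\mu')=\min_f\{\Delta_f(\mu)+\Delta_f(\mu')\}=2L\Big(\frac{\mu+\mu'}2\Big)-L(\mu)-L(\mu'),$$
$$D(\mu,\mu')=\sup_{\lambda\in[0,1],\ \nu\in\mathcal P}J\big(\lambda\mu+(1-\lambda)\nu,\ \lambda\mu'+(1-\lambda)\nu\big).$$
We use three elementary facts.

**(F1)** We have $J\le D$. Mixing both arguments with the same distribution, at the same weight, does not increase $D$.

**(F2)** For fixed $\xi\in\mathcal P$, the function
$$Q_\xi(v)=J(\xi+v,\xi-v)=2L(\xi)-L(\xi+v)-L(\xi-v)$$
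is even and convex on the convex set where $\xi\pm v\in\mathcal P$. If $\xi\ge r(\mu+\mu')$ coordinatewise, with $r\ge0$, then $Q_\xi(r(\mu'-\mu))\le D(\mu,\mu')$. To see this, take $\lambda=2r$.

**(F3)** If $\xi_0,\dots,\xi_{2k}$ are equally spaced on a segment, then
$$J(\xi_0,\xi_{2k})=\sum_{i=1}^{2k-1}\min(i,2k-i)\,J(\xi_{i-1},\xi_{i+1}).$$
This follows by expanding both sides in terms of $L$. The coefficients sum to $k^2$.

**Lemma 1.** If $\mathrm{sig}(\mu)=\mathrm{sig}(\mu')$, then $D(\mu,\mu')\le8\varepsilon$.

**Proof.** Fix $\lambda$ and $\nu$, and let $\xi(t)=(\lambda-t)\mu+t\mu'+(1-\lambda)\nu$ for $0\le t\le\lambda$. If $\lambda\le\varepsilon$, the Lipschitz bound gives $J(\xi(0),\xi(\lambda))\le2\varepsilon$.

Otherwise choose $0\le i\le I$ with $\lambda/2<2^{-i}\le\lambda$. The endpoints of any subinterval of length $2^{-i}$ correspond to distributions $2^{-i}\mu+\tau_2$ and $2^{-i}\mu'+\tau_2$, with the same $\tau_2\ge0$. The benchmark returns the same $f$ on both, so $\Delta_f\le\varepsilon$ throughout the subinterval by convexity. Hence $J(\xi(t),\xi(t+\lambda/2))\le2\varepsilon$ for $0\le t\le\lambda/2$. Apply (F3) with $k=2$. ∎

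The next lemma extends the near-optimality of a hypothesis along harmless directions, all the way to the boundary of $\mathcal P$.

**Lemma 2.** Let $\eta\ge\varepsilon$, and suppose that $D(\mu_j,\mu_j')\le\eta$ for each $j$ in a finite index set. Let $\xi,\zeta\in\mathcal P$ satisfy
$$\zeta-\xi=\sum_jc_j(\mu'_j-\mu_j),\qquad \xi\ge r_j(\mu_j+\mu'_j)\ \text{ for each }j,\qquad\sum_j\frac{|c_j|}{r_j}\le\kappa,$$
where $r_j>0$ and $\kappa\ge1$ is an integer. If $f$ is optimal for $\xi$, then $\Delta_f(\zeta)\le10\kappa^2I\eta$.

**Proof.** Put $\xi_t=(1-t)\zeta+t\xi$ and $\varphi(t)=\Delta_f(\xi_t)$. For $0<t\le1$ we have $\xi_t\ge tr_j(\mu_j+\mu'_j)$. The vector $(t/\kappa)(\zeta-\xi)$ lies in the convex hull of the vectors $\pm tr_j(\mu_j'-\mu_j)$. By (F2), $\xi_{t\pm t/\kappa}\in\mathcal P$ and
$$\varphi(t+t/\kappa)+\varphi(t-t/\kappa)-2\varphi(t)\le\eta.\tag{1}$$
In particular $\varphi$ is convex and nonnegative on $[0,1+1/\kappa]$, with $\varphi(1)=0$.

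Let $\omega$ be the nonnegative measure $\varphi''$. The left side of (1) equals $\int(t/\kappa-|u-t|)_+\,d\omega(u)$, so
$$\omega\big([t-t/(2\kappa),\ t+t/(2\kappa)]\big)\le2\kappa\eta/t.$$
For $a\le1/2$, the intervals centered at $t=a+ia/\kappa$, for $0\le i\le\kappa$, cover $[a,2a]$. Thus $\omega([a,2a])\le4\kappa^2\eta/a$.

Let $t_0=2^{-I}\le\varepsilon$. The right derivative of $\varphi$ at 1 is nonnegative, so
$$\varphi(t_0)\le\int_{(t_0,1]}(u-t_0)\,d\omega(u)\le8\kappa^2\eta I,$$
where we summed over $I$ dyadic intervals. Finally, $\varphi(0)\le\varphi(t_0)+2\varepsilon$. ∎

**Lemma 3.** Let $\eta\ge\varepsilon$.

(a) If $D(\mu_{j-1},\mu_j)\le\eta$ for $1\le j\le k$, then $D(\mu_0,\mu_k)\le80k^4I\eta$.

(b) If $D(\mu_j,\mu_j')\le\eta$ for $1\le j\le k$ and $p$ is a probability vector, then $D(\sum p_j\mu_j,\sum p_j\mu_j')\le20k^2I\eta$.

**Proof.** By (F1), the hypotheses survive mixing all the distributions with a common $\nu$. It therefore suffices to prove the bounds for $J$.

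For (a), apply Lemma 2 with $\xi$ the average of $\mu_0,\dots,\mu_k$ and with $\zeta$ either endpoint. We may take $r_j=1/(k+1)$ and $|c_j|\le1$, so $\kappa=2k^2$ works.

For (b), discard indices with $p_j=0$. Let $\xi$ be the midpoint of the two mixtures and $\zeta$ either one of them. Then $r_j=|c_j|=p_j/2$ and $\kappa=k$. In each part, one hypothesis $f$ serves both choices of $\zeta$. ∎

### A.2 Many simultaneous replacements

**Lemma 4.** Suppose that $\mathrm{sig}(\mu_j)=\mathrm{sig}(\mu_j')$ for $1\le j\le K$. For a probability vector $p$, write $\mu_p=\sum p_j\mu_j$ and $\mu'_p=\sum p_j\mu_j'$. Then
$$D(\mu_p,\mu'_p)=O\big(s^2I^2\varepsilon\log^4(2K)\big).$$

**Proof.** Let $n=20s$, and suppose that $p$ has $k\ge4n$ nonzero entries. We construct a probability vector $p^+$ with at most $79k/80$ nonzero entries such that
$$D(\mu_p,\mu_{p^+})\le8\varepsilon,\qquad D(\mu'_p,\mu'_{p^+})\le8\varepsilon.\tag{2}$$

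Each of the $\lfloor k/2\rfloor$ smallest nonzero entries of $p$ is at most $2/k$. Among their indices choose $n$ disjoint batches, each of size $\lfloor k/(2n)\rfloor\ge k/(4n)$. Every batch has weight at most $1/n$. Bring its weight up to exactly $1/n$ by dividing up the weight of the indices that lie in no batch. This writes
$$p=\frac1n\sum_{i=1}^np^{(i)},$$
where each $p^{(i)}$ is a probability vector and only $p^{(i)}$ gives weight to batch $i$.

For $A\subset[n]$ of size $n/2$, let $p^A$ be the average of the $p^{(i)}$ with $i\in A$. Classify these sets by the pair
$$\big(\mathrm{sig}(\mu_{p^A}),\ \mathrm{sig}(\mu'_{p^A})\big).$$
There are at most $2^{2s}=2^{0.1n}$ classes, and $\binom n{n/2}\ge2^n/(n+1)\ge2^{0.75n}$. Some class therefore has at least $2^{0.65n}$ members. A Hamming ball of radius $n/10$ has at most $2^{0.47n}$ points. Hence this class contains sets $A,B$ whose symmetric difference exceeds $n/10$, and so $|A\setminus B|>n/20$.

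We have $p=\frac12(p^A+p^{A^c})$. Set $p^+=\frac12(p^B+p^{A^c})$. Lemma 1 and (F1) give (2). The support of $p^+$ lies within that of $p$ and omits every batch indexed by $A\setminus B$. These batches contain at least $k/80$ indices, as required.

After $O(\log(2K))$ such steps we reach a vector $p^*$ with fewer than $4n$ nonzero entries. Lemmas 1 and 3(b) give $D(\mu_{p^*},\mu'_{p^*})=O(s^2I\varepsilon)$. Apply Lemma 3(a) to the chain
$$\mu_p,\ \mu_{p^+},\ \dots,\ \mu_{p^*},\ \mu'_{p^*},\ \dots,\ \mu'_{p^+},\ \mu'_p.\qquad∎$$

### A.3 From pairs to a single readout

The readout must choose one hypothesis for all datasets that lead to the same state. A bound for pairs of datasets does not by itself provide one, but a bound for pairs of their averages does.

**Lemma 5.** Let $\mathcal C\subseteq\mathcal P$, and let $M$ be the least power of two with $M\ge S/\varepsilon^2$. Suppose that $J(\xi,\xi')\le\eta$ whenever $k\le M$ and each of $\xi,\xi'$ is an average of $k$ members of $\mathcal C$, with repetition allowed. Then some mixture of hypotheses has forgetting at most $2\varepsilon+\frac\eta2\log M$ on all of $\mathcal C$.

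**Proof.** Let $\mathcal F_0$ consist of the benchmark's outputs when $\tau_2=0$. It has at most $2^S$ members and contains an $\varepsilon$-optimal hypothesis for every distribution.

Fix a finitely supported prior $\pi$ on $\mathcal C$, with mean $\bar\mu$. Let $X_k$ be the average of $k$ independent draws from $\pi$, and let $X_k'$ be an independent copy. For $k\le M$,
$$\mathbb EL(X_{2k})-\mathbb EL(X_k)=\tfrac12\mathbb EJ(X_k,X'_k)\le\eta/2.$$
Hoeffding's maximal inequality gives
$$\mathbb E\max_{f\in\mathcal F_0}\big[\ell_f(\bar\mu)-\ell_f(X_M)\big]\le\sqrt{\frac{S\ln2}{2M}}\le\varepsilon.$$
Consequently
$$\min_{f\in\mathcal F_0}\ell_f(\bar\mu)\le\mathbb EL(X_M)+2\varepsilon\le\mathbb E_\pi L(\mu)+\tfrac\eta2\log M+2\varepsilon.$$
So for every such prior, some $f\in\mathcal F_0$ has expected forgetting within the stated bound. Since $\mathcal F_0$ is finite, the minimax theorem gives one mixture over $\mathcal F_0$ that achieves this bound on all of $\mathcal C$. ∎

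### A.4 Proof of Theorem 1

Appendix B shows that a network with $sH+d+1$ plastic synapses computes the root label, for any signature map with $s$ bits. It remains to choose the readout.

For a dataset, let $X^{(-1)}$ be its empirical distribution. For $0\le j\le H$, let $X^{(j)}$ be the average of the representatives of its nodes at height $j$. By construction, $X^{(j-1)}$ and $X^{(j)}$ are uniform mixtures, indexed by the nodes at height $j$, of pairs of distributions with equal signatures. Also, $X^{(H)}$ depends only on the root label.

**Part (a).** Put $\Lambda=\log(ST/\varepsilon)$. Fix a root label, and let $\mathcal C$ contain the empirical distributions of all sequences that produce it.

Average the chains $X^{(-1)},\dots,X^{(H)}$ over any $k\le M$ of these sequences. Each link of the averaged chain satisfies the hypothesis of Lemma 4 with $K\le MT$, and hence has $D=O(S^2\Lambda^8\varepsilon)$. All such chains end at the same distribution. Any two averages of $k$ members of $\mathcal C$ are therefore joined by $2H+2$ links. By Lemma 3(a), they have $J=O(S^2\Lambda^{13}\varepsilon)$. Lemma 5 supplies a readout with forgetting $O(S^2\Lambda^{14}\varepsilon)$.

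**Part (b).** Use the $S$-bit signature $\mathrm{enc}(\mu/C)$. For a signed measure $v$, define the seminorm
$$\|v\|=\max_f\ell_f(v)-\min_f\ell_f(v).$$
Suppose that $\mu$ and $\mu'$ have the same signature, and let $\bar\mu$ be their midpoint. Let $\mu^\circ$ have the same input marginal as $\bar\mu$ and uniformly random labels. All classifiers have the same loss on $\mu^\circ$.

The measure $\tau_2=\mu^\circ-\bar\mu/C$ is nonnegative. Adding it to the first tasks $\mu/C$ and $\mu'/C$ gives the distributions $\mu^\circ\pm(\mu-\mu')/(2C)$. Their value of $J$ is $\|\mu-\mu'\|/(2C)$. The benchmark returns the same hypothesis on both, so this value is at most $2\varepsilon$. Thus $\|\mu-\mu'\|\le4C\varepsilon$.

The triangle inequality now gives $\|X^{(-1)}-X^{(H)}\|\le4C(H+1)\varepsilon$. A minimizer for $X^{(H)}$ has at most this much forgetting on $X^{(-1)}$. ∎

**The subsampling bound in Section 5.1.** Restrict the seminorm to the set $\mathcal F_0$ of Lemma 5. By Hoeffding's inequality, every $\mu$ has a sample of $O(SH^2/\varepsilon^2)$ examples that estimates all losses in $\mathcal F_0$ to within $\varepsilon/(4H+4)$. Use one such sample as the signature. The preceding argument gives $\|X^{(-1)}-X^{(H)}\|\le\varepsilon$, so the best member of $\mathcal F_0$ for $X^{(H)}$ has forgetting at most $2\varepsilon$.

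### A.5 Proof of Theorem 2

Call a signed measure *invisible* if it equals $\rho-\rho'$ for two distributions with the same signature. Fix $z_0\in Z$, and put $N=s+1$ and $e_z=(\delta_z-\delta_{z_0})/N$. Call a list $z_1,\dots,z_m$ *dissociated* if no combination $\sum_jc_je_{z_j}$ with $0\ne c\in\{-1,0,1\}^m$ is invisible.

No list of length $N$ is dissociated. Indeed, the $2^N$ measures $\delta_{z_0}+\sum_{j\in A}e_{z_j}$ are distributions, so two of them have the same signature. Choose a maximal dissociated list, which has length $m\le s$. Appending any $z$ creates an invisible combination in which $z$ has a nonzero coefficient. Hence there is $\psi(z)\in\{-1,0,1\}^m$ such that
$$v_z=e_z-\sum_j\psi_j(z)e_{z_j}$$
is invisible. These are the features.

Suppose that $\psi(\mu)=\psi(\mu')$. Then
$$\frac{\mu-\mu'}{2N}=\sum_z\frac{\mu(z)}2v_z+\sum_z\frac{\mu'(z)}2(-v_z).$$
This is a mixture of at most $2^{d+1}$ invisible measures. By Lemma 4, it equals $\rho-\rho'$ for distributions satisfying $D(\rho,\rho')\le\eta$, where $\eta=O(s^2I^2d^4\varepsilon)$.

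For $0<\lambda\le1$, let $k=\lceil2N/\lambda\rceil\le3N/\lambda$, and define
$$\xi_i=(1-\lambda)\Big(\mu+\frac i{2k}(\mu'-\mu)\Big)+\lambda\,\frac{\rho+\rho'}2,\qquad0\le i\le2k.$$
The spacing $\xi_{i+1}-\xi_i$ is a multiple of $\frac\lambda2(\rho'-\rho)$ by a factor in $[0,1]$. By (F2), $J(\xi_{i-1},\xi_{i+1})\le\eta$. By (F3) and the Lipschitz bound,
$$J(\mu,\mu')\le J(\xi_0,\xi_{2k})+4\lambda\le\frac{9N^2\eta}{\lambda^2}+4\lambda.$$
If $N^2\eta\le1$, take $\lambda=(N^2\eta)^{1/3}$ to obtain $J(\mu,\mu')\le13(N^2\eta)^{1/3}$. Otherwise this bound is trivial.

Each set $\{\mu:\psi(\mu)=u\}$ is convex, so the bound also holds for averages of its members. Lemma 5 gives a readout at $u$ with forgetting
$$O\big((N^2\eta)^{1/3}\log M\big)=O\big((Sd)^{4/3}\varepsilon^{1/3}\log^3(S/\varepsilon)\big).\qquad∎$$

### A.6 Proof of Theorem 3

**The problem.** Put
$$q=32m,\qquad\gamma=\frac1{4q^4},\qquad\delta=\frac{\varepsilon^{1/3}}{8q^4}\le\frac\gamma2.$$
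We use the standard grid configuration of points and lines. Examples are points $z=(u,v)\in[q]\times[2q^2]$. There are $q^3$ lines $i=(a,c)\in[q]\times[q^2]$, given by $v=au+c$, and each contains $q$ of the points. Define
$$P_i(z)=\gamma\,(v-au-c)^2.$$
This vanishes on line $i$ and lies in $[\gamma,1]$ elsewhere. Let $h_i(z)=0$ off line $i$. On the line, let $h_i(z)\in\{-1,1\}$, with the signs chosen below.

Hypotheses are vectors $\theta\ge0$ indexed by lines, with $\sum_i\theta_i\le1$. The loss is
$$\ell(\theta,z)=\sum_i\theta_iG_i(z)+\frac\delta2\|\theta\|_2^2,\qquad G_i=P_i-\delta h_i.$$
It lies in $[-1,2]$. Replacing it by $(\ell+1)/3$ at the end divides all forgetting by three. We extend $P_i,h_i,G_i$ linearly to measures.

**Part (a).** Let $r=\delta/\gamma$. The encoder stores the six moments of $\tau_1$ of degree at most two in $(u,v)$, accurately enough to determine every $P_i(\tau_1)$ to within $\delta r$.

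Call line $i$ *live* if $P_i(\tau_1)<\delta$. If $i$ is not live, then $G_i(\tau_1+\tau_2)\ge0$ for every second task, so $\theta_i$ may be set to zero without loss. If $i$ is live, then $\tau_1$ has mass at most $r$ off that line. The encoder records which of three cases holds.

1. No line is live. Then $\theta=0$ is optimal.
2. Exactly one line $i$ is live. The encoder stores $i$, and $h_i(\tau_1)$ to within $r$. The decoder optimizes over $\theta_i$ alone.
3. At least two lines are live. They share at most one point, so $\tau_1$ has mass at most $2r$ outside some point $z$. The encoder stores $z$, and $\tau_1(z)$ to within $r$. This determines every $h_i(\tau_1)$ to within $3r$, and the decoder optimizes over all coordinates.

The total storage is $O(\log(m/\varepsilon))$ bits. In each coordinate that it uses, the decoder has an estimate $\hat G_i$ of $G_i(\tau_1+\tau_2)$ with error at most $4\delta r$. Let $\hat\theta$ minimize the estimated loss and let $\theta^*$ minimize the true loss. Strong convexity bounds the forgetting by
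$$\langle G-\hat G,\hat\theta-\theta^*\rangle-\frac\delta2\|\hat\theta-\theta^*\|_2^2\le\frac{\|G-\hat G\|_2^2}{2\delta}\le8q^3\delta r^2=128q^{11}\delta^3\le\varepsilon.$$

**Part (b).** Warren's theorem [20] states that $R$ real polynomials of degree at most two in $V\le R$ variables have at most $(8eR/V)^V$ sign patterns without zeros.

Apply it to the polynomials $\langle A_i,\psi(z)\rangle+B_i$, one for each of the $R=q^4$ incident pairs $(i,z)$. The variables are $\psi(z),A_i\in\mathbb R^m$ and $B_i\in\mathbb R$. There are at most $4q^3m=R/8$ of them, and we add dummy variables to make $V=R/8$. The number of patterns is at most $(64e)^{R/8}<2^R$. Choose the signs $h_i(z)$ to form a pattern that does not occur.

For every $\psi$, there is then a line $i$ whose positive and negative points cannot be strictly separated by an affine function of $\psi$. Both sets are nonempty, and the convex hulls of their images intersect. So there are distributions $\mu_+$ and $\mu_-$ on these two sets with $\psi(\mu_+)=\psi(\mu_-)$.

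Taking $\theta_i=1$ gives $L(\mu_+)\le-\delta/2$, and taking $\theta=0$ gives $L(\mu_-)\le0$. At the midpoint $\bar\mu$ we have $G_i(\bar\mu)=0$. Any other line $j$ meets line $i$ in at most one point, so it misses at least half of the mass of $\bar\mu$. Thus $G_j(\bar\mu)\ge\gamma/2-\delta\ge0$, and $L(\bar\mu)=0$. It follows that $J(\mu_+,\mu_-)\ge\delta/2$. After rescaling, any common readout has forgetting at least $\delta/12=\Omega(\varepsilon^{1/3}/m^4)$ on one of the two distributions.

**A fixed lifetime.** Suppose now that the sums of $\psi$ over $T$ examples take at most $2^m$ values. Translate the features so that $\psi(z_0)=0$. Choose a maximal list $z_1,\dots,z_k$ whose feature vectors have distinct subset sums. Padding subsets with copies of $z_0$ shows that $k\le m$.

By maximality, $\psi(z)=\sum_j\psi'_j(z)\psi(z_j)$ with $\psi'(z)\in\{-1,0,1\}^k$. We may take $\psi'(z_0)=0$ and take $\psi'(z_j)$ to be the $j$th unit vector. Obtain $\mu_\pm$ by applying the preceding argument to $\psi'$.

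Round these distributions to datasets of size $T-2qm$, changing each of their at most $q$ nonzero counts by at most one. The resulting sums of $\psi'$ differ by at most $2q$ in each coordinate. Add copies of the $z_j$ to equalize the sums, and pad both datasets to size $T$ with $z_0$. They now have equal sums of $\psi$, and their empirical distributions are within $O(qm/T)$ of $\mu_\pm$ in $\ell_1$. For $T\ge C_0m^6\varepsilon^{-1/3}$ with $C_0$ large enough, the Lipschitz bound leaves forgetting at least $\delta/24$. ∎

## Appendix B: Network Details

Each storage neuron has one plastic incoming synapse and no other nonzero input. All other synapses have $\alpha=0$. Fixed ReLU subnetworks copy nonnegative signals forward, threshold values separated by a gap, and evaluate arbitrary functions of the resulting bits. Feedback is applied only in plastic layers. A constant postsynaptic activity $b=1$ is obtained from the feedback bias.

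**The first plastic layer.** This layer uses $d+1$ synapses to record the time and the latest example.

- For an input bit $x_k$, take $a=1+x_k$, $b=1$, $\alpha=1$ and initial weight 1. The update is $w\leftarrow1+x_k$. In the next forward pass the neuron outputs $w$ times the new presynaptic activity. That activity is 1 or 2 and is copied forward, so the stored bit can be recovered.
- For a target bit $y_k$, take $a=1$, $b=(1+y_k)/2$, $\alpha=1$ and initial weight 1. If $y_k=1$, the update is $w\leftarrow1$. If $y_k=0$, it is $w\leftarrow\frac34w+\frac12\in[\frac54,2]$. Thus $w$ reveals the latest bit.
- For the clock, take $a=b=1$, $\alpha=1/T$ and initial weight 0. After $t$ updates the weight is $1-(1-1/T)^t$. For $0\le t\le T$ these values are at least $1/(4T)$ apart.

Let *round $t$* be the forward pass made after $t$ examples have been learned, together with the update that follows it. In round $t\ge1$, all later layers have access to $t$ and $z_t$. Round $T$ is the test pass.

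**The remaining plastic layers.** Place registers $R_0,\dots,R_{H-1}$ in this order, each with $s$ synapses. In round $t\ge1$, let $2^v$ be the largest power of two dividing $t$. Fixed circuits compute the label of the leaf $z_t$ and merge it successively with the labels held in $R_0,\dots,R_{v-1}$. If $v<H$, the result is written to $R_v$. If $v=H$, the result is the root label and is passed to the readout. Every write depends only on earlier layers.

Register $R_j$ is written when $t\equiv2^j\pmod{2^{j+1}}$ and is read $2^j$ rounds later. Its synapses have initial weight 1, postsynaptic activity $b=1$, and
$$\alpha_j=1-2^{-1/2^j}\ge2^{-j-1}.$$
To write a bit $c$, set $a=1+c$. In all other rounds set $a=1$, so that the neuron outputs $w$. Oja's rule becomes
$$w-1\leftarrow(1-\alpha_j)(w-1)+\alpha_j(a-1).$$
At a read, let $c_0,c_1,\dots$ be the bits written so far, most recent first. Then
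$$w-1=\alpha_j(1-\alpha_j)^{2^j-1}\Big(c_0+\frac{c_1}4+\frac{c_2}{16}+\cdots\Big).$$
The older bits contribute at most $1/3$ to the sum. Hence the cases $c_0=0$ and $c_0=1$ are separated by at least $\alpha_j/3\ge1/(3T)$, and a fixed threshold recovers $c_0$.

**Precision.** All unperturbed weights lie in $[0,2]$, and all decoding gaps are at least $1/(4T)$. As long as decoding is correct, the activities $a$ and $b$ are unchanged, and each update multiplies an existing weight error by a factor in $[0,1]$. Perturbations of at most $1/(16T^2)$ per update therefore accumulate to at most $1/(16T)$, which is a quarter of the smallest gap. By induction over rounds and layers, every bit is decoded correctly. The network has $H+1$ plastic layers and $sH+d+1$ plastic synapses, as claimed. ∎
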